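\documentclass[letterpaper,12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Ld}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\Form}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stable solution in lossless meshed power networks with bounded circulation index: Uniqueness and an exact convex relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a radial network with uniform $R/X$ ratio, a solvable power flow problem has a solution whose voltage magnitudes dominate all others. This ordering makes the stable solution unique and computable. We show that on meshed networks both conclusions can hold where the ordering fails. We consider lossless networks of any topology, with PV buses, PQ buses, shunts and injections of either sign, and solutions with acute line angles and prescribed winding numbers. Each solution has a \emph{circulation index}, which is zero on trees and, for zero winding, at most half the spread of the bus phases. We prove that at most one stable solution has index at most $1/6$. No bound on network size, voltage magnitudes or distance to voltage collapse is needed, and $1/6$ cannot be replaced by $1/2$. Given voltage limits and a line angle limit of $1.5$ rad, we construct a convex relaxation whose feasible set is either empty or a single stable solution. It contains the stable solution of index at most $1/6$ whenever one exists within the limits, and yields it to any accuracy in polynomial time. In contrast, on rings with arbitrarily small index, a high-voltage solution need not exist and deciding solvability is weakly NP-hard.
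\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} AC power flow equations can have many solutions, yet planning and operation refer to \emph{the} operating point of a grid. This presumes that stability singles out one solution and that an algorithm can find it. Both presumptions matter most near voltage collapse, where solutions approach each other and iterative solvers become unreliable.

Dvijotham, Mallada and Simpson-Porco \cite{DMS} justified both for radial networks with uniform $R/X$ ratio. On a tree the injections determine the active flows, and the remaining equations define a monotone map whose greatest fixed point is the stable solution. They left meshed networks as an open problem. There, a change of voltage at one bus reroutes active power around the loops, and this can lower the voltage elsewhere. Existing guarantees for meshed networks are mainly of three kinds:
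\begin{enumerate}
\item[(i)] Results for decoupled models. With all voltage magnitudes fixed, each winding cell has at most one solution with acute line angles \cite{ASV,JHSB}; see \cite{NC,Bacic} for recent solvability conditions. Direct-current grids with constant-power loads also have an exact theory \cite{JDS}.
\item[(ii)] Fixed-point conditions, which are sufficient for existence and uniqueness of a solution near a nominal profile \cite{BZ,CS}.
\item[(iii)] Convex methods, which find a solution lying in a region of convexity \cite{DLC}, of monotonicity \cite{DLCmon}, or of exactness of a semidefinite relaxation \cite{MLB}.
\end{enumerate}
The closest result is \cite{DLC}. Its convex domain coincides with the region of stability on trees with acute line angles. On meshed networks it is an inner approximation, and the gap was left open. The gap is present however small the phase angles are (Theorem \ref{thm:limits}). Nor does continuity from the radial case close it, because the stability margin vanishes at collapse.

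\subsection{Assumptions and contributions}
We assume the following.\\
(i) \emph{Balanced, lossless network:} The topology is arbitrary. PV buses, shunt susceptances and injections of either sign are allowed. Generator reactive limits are not modeled. Lossy networks with uniform $R/X$ ratio, PQ buses and one slack bus are included through the transformation in \cite{DMS}.\\
(ii) \emph{Acute line angles and fixed winding numbers:} Solutions that wind differently around a loop are treated separately, as they must be even for fixed magnitudes \cite{JHSB}.\\
(iii) \emph{Circulation index at most $1/6$:} This is a condition on the solutions under consideration (Definition \ref{def:index}). It always holds on trees. It holds if the phases within each $2$-connected block span at most $1/3$ rad, about $19^\circ$. It also holds, whatever the overall phase spread, if line angles are small and generators are well distributed.

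Our results are as follows.\\
(i) \emph{Uniqueness:} At most one stable solution satisfies these assumptions, up to and including the point of collapse. The constant $1/6$ is optimal within a factor of three.\\
(ii) \emph{Existence test and algorithm:} Within prescribed voltage and angle limits, one convex relaxation gives a necessary and sufficient condition for this solution to exist. The solution can be approximated in time polynomial in the input size and the number of digits required, independently of the stability margin.\\
(iii) \emph{Failure of the high-voltage picture:} Under the same assumptions a solvable problem may have neither a highest nor a stable solution, and deciding solvability is weakly NP-hard. Thus, unless $\mathrm{P}=\mathrm{NP}$, finding a stable solution in this class is easier than finding an arbitrary one.

The last contrast parallels a result of Ahmadi and Zhang \cite{AZ}: for cubic polynomials, local minima can be found by semidefinite programming, while the existence of critical points is NP-hard to decide. Hessian constraints in moment relaxations were used by Nie \cite{Nie}, and turning a uniqueness proof into a relaxation is a familiar idea from sum-of-squares methods \cite{BS}. Hardness of AC feasibility with adjustable injections is known \cite{LGV,BV}. Our main new ingredient is an inequality between two arbitrary states of a single line (Lemma \ref{lem:two}), which takes the place of monotonicity.

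Section \ref{sec:model} sets up the equations. Section \ref{sec:solve} defines stability, the index and the relaxation. Section \ref{sec:main} proves the main results, using lemmas from the appendix, and Section \ref{sec:concl} concludes.

\section{AC power flow equations}\label{sec:model}
The network is a connected graph with buses $\V=\{0,\dots,n\}$ and arbitrarily oriented lines $\E$. The generator buses $\Gen$, which include the slack bus $0$, have prescribed voltage magnitudes. The other buses $\Ld$ are PQ buses. We use the following notation:\\
$(\nabla x)_e=x_i-x_k$ and $\bar x_e=(x_i+x_k)/2$, for $x\in\R^\V$ and $e=(i,k)$\\
$\dv$: the transpose of $\nabla$\\
Gradient: a vector in the range of $\nabla$\\
Circulation: a vector in the kernel of $\dv$, hence orthogonal to all gradients\\
$\F$: the vectors in $\R^\V$ that vanish on $\Gen$\\
$\|g\|_w^2=\sum_e w_eg_e^2$; products of vectors are componentwise.

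Fix $\delta^0\in\R^\E$. A \emph{state} $X=(R,\delta)$ consists of voltage magnitudes $R_i>0$, equal to the set points on $\Gen$, and line angles
\begin{equation}\label{eq:angles}
\delta=\delta^0+\nabla\theta\in(-\pi/2,\pi/2)^\E,\qquad \theta_0=0 .
\end{equation}
The usual case is $\delta^0=0$. Entries in $2\pi\mathbb{Z}$ select other winding numbers, and general entries model phase shifters. For a line $e=(i,k)$ of susceptance $B_e>0$, put
\[
J_e=B_eR_iR_k\sin\delta_e,\qquad Q_{e,j}=B_e(R_j^2-R_iR_k\cos\delta_e),\quad j\in\{i,k\}.
\]
Let $b_i\in\R$ be the shunt coefficients, and let $p_0=-\sum_{i\ge1}p_i$. A state is a \emph{solution} if
\begin{subequations}\label{eq:pf}
\begin{align}
\dv J&=p,\label{eq:p}\\
b_iR_i^2+\sum_{e\ni i}Q_{e,i}&=q_i,\qquad i\in\Ld.\label{eq:q}
\end{align}
\end{subequations}
We will also use the following quantities, extended by continuity to $\delta_e=0$:
\[
w_e=B_eR_iR_k\frac{\sin\delta_e}{\delta_e}>0,\qquad T_e=\frac{\tan\delta_e}{\delta_e}\ge1 .
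\]
Thus $J_e=w_e\delta_e$ and $B_eR_iR_k\cos\delta_e=w_e/T_e$. We omit the subscript $e$ when it is clear.

\section{Solving the power flow equations}\label{sec:solve}

\subsection{Energy function and stability}
Solutions are the stationary points, in the variables $(\log R,\theta)$, of the energy function
\[
\sum_{e=(i,k)}B_e\Big(\frac{R_i^2+R_k^2}{2}-R_iR_k\cos\delta_e\Big)
+\sum_{i\in\Ld}\Big(\frac{b_iR_i^2}{2}-q_i\log R_i\Big)-\sum_ip_i\theta_i .
\]
Perturb $\log R$ by $a\in\F$ and $\delta$ by a gradient $h$. Differentiating twice and substituting \eqref{eq:q} gives the Hessian at a solution:
\begin{equation}\label{eq:H}
H(a,h)=2\sum_{i\in\Ld}q_ia_i^2+\sum_e w\Big[\frac{(\nabla a)^2+h^2}{T}+4\delta\bar ah\Big].
\end{equation}
We call a solution \emph{stable} if $H$ is positive semidefinite, and \emph{strictly stable} if $H$ is positive definite. As in \cite{DMS}, this is a static notion. Allowing a singular Hessian includes the point of collapse.

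\subsection{Circulation index}
Suppose each weight $w_e$ changes by a small relative amount $g_e$ while $p$ stays fixed. To first order, the flows change by the circulation $w(\delta g-\nabla\varphi)$, where $\varphi$ minimizes $\|\delta g-\nabla\varphi\|_w$. The index measures the size of this rerouting.

\begin{definition}\label{def:index}
The \emph{circulation index} of a state is the smallest $\chi\ge0$ such that
\[
\min_{\varphi\in\R^\V}\|\delta(\bar f+m)-\nabla\varphi\|_w^2\le\chi^2\big(\|\nabla f\|_w^2+12\|m\|_w^2\big)
\qquad\forall f\in\F,\ m\in\R^\E .
\]
\end{definition}
Both sides are quadratic forms, so $\chi^2$ is a generalized eigenvalue. Lemma \ref{lem:index} gives simple upper bounds on it.

Stability and a bound on $\chi$ can be merged into one inequality whose coefficients are local to buses and lines. Let $\Test$ be the space of tuples $(a,f,h,r)$ with $a,f\in\F$, $h$ a gradient and $r$ a circulation. Define
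\begin{align}
\Form_X(a,f,h,r)&=2\sum_{i\in\Ld}q_ia_i^2+\sum_e\Gamma_e,\nonumber\\
\Gamma_e&=w\Big[\frac{(\nabla a)^2}{T}+\frac{(\nabla f)^2}{12}-T\alpha^2+\frac{(T\alpha+h-\delta\bar f)^2}{T+\delta^2-1/3}\Big],
\qquad \alpha=2\delta\bar a-\frac rw .\label{eq:Gamma}
\end{align}

\begin{definition}
A solution $X$ is \emph{certified} if $\Form_X\ge0$ on $\Test$.
\end{definition}
Lemma \ref{lem:cert} shows that
\begin{equation}\label{eq:chain}
\text{stable and }\chi\le1/6\quad\Longrightarrow\quad\text{certified}\quad\Longrightarrow\quad\text{stable}.
\end{equation}

We will evaluate $\Form_X$ on a tuple built from a second state $\tilde X$. Let
\begin{align*}
A(\zeta)&=\zeta^2-\tfrac12\zeta-1+\tfrac12\zeta^{-1},\qquad
F(\zeta)=\tfrac32(\zeta^2-\zeta-1+\zeta^{-1}),\\
N(\zeta)&=(\zeta^2-1)(2\zeta^2-2\zeta+1-2\zeta^{-1}+2\zeta^{-2}).
\end{align*}
All three vanish at $\zeta=1$, and
\begin{equation}\label{eq:N}
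N(\zeta)+N(1/\zeta)=2A(\zeta)^2+2A(1/\zeta)^2,\qquad N(\zeta)+\zeta^2N(1/\zeta)=0 .
\end{equation}
With $\zeta_i=\tilde R_i/R_i$, set
\begin{equation}\label{eq:tau}
\tau(X,\tilde X)=\big(A(\zeta),\,F(\zeta),\,\tilde\delta-\delta,\,\tilde J-J\big).
\end{equation}
If both states are solutions, then $\tau(X,\tilde X)\in\Test$. The value of $\Gamma_e$ at $X$ on this tuple depends only on the \emph{line states} $\omega=(R_i,R_k,\delta_e)$ and $\tilde\omega=(\tilde R_i,\tilde R_k,\tilde\delta_e)$. We denote it by $\Gamma_e(\omega,\tilde\omega)$.

\subsection{Convex relaxation approach}
Fix limits $0<R_{\min}\le R_{\max}$ containing the set points. The \emph{window} is the set of states with $R_{\min}\le R_i\le R_{\max}$ and $|\delta_e|\le3/2$, about $86^\circ$. Let $\Omega_e$ be the box of line states that obey these limits and the set points.

Associate with each state the vector
\[
\xi(X)=\big(1,\ (R_i^{-1},R_i,R_i^2)_{i\in\Ld},\ \delta,\ J\big).
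\]
Let $\xi_e(\omega)$ be its at most nine coordinates that belong to line $e$ and its ends, including the constant. Write a general vector of this shape as $\eta=(\eta_0,(\eta_{i,j}),\eta_\delta,\eta_J)$, and define the subspace
\[
\Sub=\{\eta:\ \dv\eta_J=\eta_0p,\ \ \eta_\delta-\eta_0\delta^0\text{ is a gradient}\}.
\]
The tuple \eqref{eq:tau} is the value at $\eta=\xi(\tilde X)$ of the linear map $\tau_X$ given by
\begin{align*}
a_i&=R_i^{-2}\eta_{i,2}-\tfrac12R_i^{-1}\eta_{i,1}-\eta_0+\tfrac12R_i\eta_{i,-1},& h&=\eta_\delta-\eta_0\delta,\\
f_i&=\tfrac32\big(R_i^{-2}\eta_{i,2}-R_i^{-1}\eta_{i,1}-\eta_0+R_i\eta_{i,-1}\big),& r&=\eta_J-\eta_0J,
\end{align*}
for $i\in\Ld$, with $a_i=f_i=0$ on $\Gen$. If $X$ is a solution, then $\tau_X$ maps $\Sub$ onto $\Test$; vectors with $\eta_0=0$ already suffice. Substituting term by term defines symmetric matrices $M_i$ and $M_e$ with
\[
\Form_X(\tau_X\eta)=\eta^{\sf T}\Big(\sum_{i\in\Ld}M_i(R_i)+\sum_eM_e(\omega_e)\Big)\eta .
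\]
Each is supported on the coordinates of its own bus or line, together with $\eta_0$. The entries of $M_i$ are multiples of powers $R_i^j$ with $-4\le j\le2$.

The unknowns of the relaxation are a probability measure $\mu_e$ on each $\Omega_e$ and a symmetric matrix $Z$. Write $\av{\cdot}_e$ for the mean under $\mu_e$. The constraints are:
\begin{enumerate}
\item[(C1)] For $i\in\Ld$ and integers $|j|\le4$, the mean $\av{R_i^j}_e$ is the same for all $e\ni i$. We write it as $\av{R_i^j}$.
\item[(C2)] For $i\in\Ld$ and integers $-4\le j\le2$,
\[
b_i\av{R_i^{j+2}}+\sum_{e\ni i}\av{R_i^jQ_{e,i}}_e=q_i\av{R_i^j}.
\]
\item[(C3)] $Z\succeq0$, the range of $Z$ lies in $\Sub$, and the principal submatrix of $Z$ on the coordinates of each line $e$ is $\av{\xi_e\xi_e^{\sf T}}_e$.
\item[(C4)] $M(\mu):=\sum_{i\in\Ld}\av{M_i}+\sum_e\av{M_e}_e$ is positive semidefinite on $\Sub$.
\end{enumerate}
Each $\mu_e$ enters only through a bounded number of moments. Hence (C1)--(C4) is a finite-dimensional convex feasibility problem. It has one convex constraint of fixed dimension per line, linear equations, and two matrix inequalities of order $O(|\E|)$.

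\begin{definition}
The relaxation \emph{succeeds} if it has exactly one feasible point, and the measures of that point are the point masses at the line states of a solution of \eqref{eq:pf}.
\end{definition}

\section{Theoretical results on the stable solution and the relaxation}\label{sec:main}

We first ask when stability singles out one solution.

\begin{theorem}[Uniqueness of the Stable Solution]\label{thm:unique}
For every network as in Section \ref{sec:model}, every $\delta^0$ and all injections, there is at most one certified solution. In particular, at most one stable solution has $\chi\le1/6$.
\end{theorem}
\begin{proof}
For two states $\omega,\tilde\omega$ of a line $e=(i,k)$, define
\begin{equation}\label{eq:P}
P_e(\omega,\tilde\omega)=\Gamma_e(\omega,\tilde\omega)+\sum_{j\in\{i,k\}}N(\zeta_j)Q_{e,j}(\omega)+(\tilde J_e-J_e)(\tilde\delta_e-\delta_e).
\end{equation}
Let $x_j=\log\zeta_j$, and let $\underline R$ be the smallest of the four magnitudes involved. Lemma \ref{lem:two} states that
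\begin{equation}\label{eq:two}
P_e(\omega,\tilde\omega)+P_e(\tilde\omega,\omega)\le-\tfrac15B_e\underline R^2\,(x_i^3-x_k^3)^2 .
\end{equation}

Let $X$ and $\tilde X$ be certified solutions, and sum the left side of \eqref{eq:two} over all lines. The last terms of \eqref{eq:P} sum to zero, since $\tilde J-J$ is a circulation and $\tilde\delta-\delta$ is a gradient. By \eqref{eq:q}, $N(1)=0$ and \eqref{eq:N}, the middle terms sum to
\begin{equation}\label{eq:middle}
\sum_{i\in\Ld}\Big[N(\zeta_i)(q_i-b_iR_i^2)+N(1/\zeta_i)(q_i-b_i\tilde R_i^2)\Big]
=2\sum_{i\in\Ld}q_i\big[A(\zeta_i)^2+A(1/\zeta_i)^2\big].
\end{equation}
The total is therefore $\Form_X(\tau(X,\tilde X))+\Form_{\tilde X}(\tau(\tilde X,X))$, which is nonnegative. By \eqref{eq:two}, $x_i=x_k$ on every line. Since $x_0=0$ and the network is connected, $R=\tilde R$. Consequently
\[
0=\sum_e(\tilde J_e-J_e)(\tilde\delta_e-\delta_e)=\sum_{e=(i,k)}B_eR_iR_k(\sin\tilde\delta_e-\sin\delta_e)(\tilde\delta_e-\delta_e).
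\]
The sine is strictly increasing on acute angles, so $\delta=\tilde\delta$. The second statement follows from \eqref{eq:chain}.
\end{proof}

This proof treats one line at a time and uses each state through finitely many functions. It therefore applies to relaxed solutions as well.

\begin{theorem}[Exactness of the Relaxation]\label{thm:exact}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] the window contains a certified solution;
\item[(ii)] the constraints (C1)--(C4) are feasible;
\item[(iii)] the relaxation succeeds.
\end{enumerate}
When they hold, the relaxation returns the certified solution, which is stable. In particular, the window contains a stable solution with $\chi\le1/6$ if and only if (C1)--(C4) is feasible and its unique point has $\chi\le1/6$.
\end{theorem}
\begin{proof}
A certified solution $X$ in the window gives a feasible point, with point masses and $Z=\xi(X)\xi(X)^{\sf T}$. So (i) implies (ii), and clearly (iii) implies (ii). By Theorem \ref{thm:unique} and \eqref{eq:chain}, it remains to show that every feasible point arises in this way.

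\paragraph{Pairing two feasible points}
Let $(\mu,Z)$ and $(\tilde\mu,\tilde Z)$ be feasible. On line $e$, let $\Ex$ denote the mean under $\mu_e\otimes\tilde\mu_e$. By (C1), the mean of a Laurent polynomial in $R_i,\tilde R_i$ with exponents in $[-4,4]$ does not depend on the line $e\ni i$ used. We sum the three terms of \eqref{eq:P} in turn.

First, by (C3) for $\tilde Z$,
\[
\sum_e\Ex\,\Gamma_e(\omega,\tilde\omega)+2\sum_{i\in\Ld}q_i\,\Ex A(\zeta_i)^2=\tr\big(M(\mu)\tilde Z\big).
\]
Second, $N(\zeta_i)$ is a combination of the products $\tilde R_i^{-j}R_i^{j}$ with $-4\le j\le2$. Hence (C1) and (C2) give
\[
\sum_{e\ni i}\Ex\big[N(\zeta_i)Q_{e,i}(\omega)\big]=\Ex\big[N(\zeta_i)(q_i-b_iR_i^2)\big],\qquad i\in\Ld.
\]
Third, fix $J^0$ with $\dv J^0=p$, and define a matrix $W$ by $\eta^{\sf T}W\tilde\eta=(\eta_J-\eta_0J^0)^{\sf T}(\tilde\eta_\delta-\tilde\eta_0\delta^0)$. This bilinear form vanishes on $\Sub\times\Sub$. If $z,\tilde z$ are the columns of $Z,\tilde Z$ with index $0$, then (C3) gives
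\begin{equation}\label{eq:orth}
\sum_e\Ex\big[(\tilde J_e-J_e)(\tilde\delta_e-\delta_e)\big]=\tr(WZ)+\tr(W\tilde Z)-z^{\sf T}W\tilde z-\tilde z^{\sf T}Wz=0 .
\end{equation}
Add the same identities with the two points exchanged, and use \eqref{eq:middle} and \eqref{eq:two}. The result is
\begin{equation}\label{eq:master}
\tfrac15R_{\min}^2\sum_{e=(i,k)}B_e\,\Ex(x_i^3-x_k^3)^2\le-\tr\big(M(\mu)\tilde Z\big)-\tr\big(M(\tilde\mu)Z\big)\le0 .
\end{equation}
The last inequality follows from (C3) and (C4).

\paragraph{The measures are point masses}
Take $(\tilde\mu,\tilde Z)=(\mu,Z)$ and put
\[
d_i=\Ex(\cosh x_i-1)^3 .
\]
This does not depend on the line used, because $\cosh x_i=(\zeta_i+\zeta_i^{-1})/2$. By \eqref{eq:master}, $d_i=d_k$ on every line. Since $d_0=0$, all $d_i$ vanish. Two independent samples of $R_i$ thus agree almost surely, so $R_i$ is constant, with the same value on all lines at $i$.

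Every integrand on the left of \eqref{eq:orth} is now nonnegative, and it vanishes only if $\delta_e=\tilde\delta_e$. So each $\delta_e$ is constant too. Call the resulting pair $X=(R,\delta)$.

\paragraph{The point is a certified solution}
We have $z=\xi(X)\in\Sub$, which gives \eqref{eq:angles} and \eqref{eq:p}. Constraint (C2) with $j=0$ gives \eqref{eq:q}. The Schur complement $Z-zz^{\sf T}$ is positive semidefinite with zero diagonal, so $Z=zz^{\sf T}$. Finally, (C4) says that $\Form_X\ge0$ on $\tau_X\Sub=\Test$.
\end{proof}

Inequality \eqref{eq:master} does not involve the stability margin. As a result, the cost of computing the solution stays bounded as collapse is approached.

\begin{theorem}[Polynomial-Time Computation]\label{thm:poly}
Let $B,b,p,q,\delta^0/\pi$, the set points and the voltage limits be rational, of total bit length $L$, and let $0<\varepsilon<1$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can either
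\begin{enumerate}
\item[(i)] conclude correctly that the window contains no certified solution, and hence no stable solution with $\chi\le1/6$; or
\item[(ii)] return $(R,\delta)$ that satisfies \eqref{eq:angles} and \eqref{eq:pf} with residual at most $\varepsilon$, and that lies within $\varepsilon$ of the certified solution if the window contains one.
\end{enumerate}
\end{theorem}
\begin{proof}
Below, $C$ denotes bounds of the form $2^{\mathrm{poly}(L)}$ that may change from line to line.

\paragraph{Approximate feasibility suffices}
Suppose the window contains a certified solution $\tilde X$. Let $(\mu,Z)$ satisfy the constraints with tolerance $\sigma\le1$, in the following sense:
\begin{itemize}
\item the moment equations hold within $\sigma$, with bus moments read from one fixed incident line;
\item $Z$ is within $\sigma$ of a positive semidefinite matrix with range in $\Sub$;
\item $M(\mu)\succeq-\sigma I$ on $\Sub$.
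\end{itemize}
Pair $(\mu,Z)$ with the exact feasible point of $\tilde X$. All coefficients and moments in the derivation of \eqref{eq:orth} and \eqref{eq:master} are bounded by $C$, so both hold up to an error $C\sigma$.

In the window, $(\cosh x-1)^3$ and $x^6$ agree within a factor $C$. Hence $d_k\le C(d_i+\sigma)$ for adjacent buses. Following paths of length at most $n$ from bus $0$ gives $d_i\le C\sigma$, and so $\Ex|x_i|\le C\sigma^{1/6}$, at every bus. Since line angles are at most $3/2$ in absolute value,
\[
(\tilde J_e-J_e)(\tilde\delta_e-\delta_e)\ge(\tilde\delta_e-\delta_e)^2/C-C(|x_i|+|x_k|).
\]
Now \eqref{eq:orth} gives $\Ex(\tilde\delta_e-\delta_e)^2\le C\sigma^{1/6}$. The means of $R$ and $\delta$ are therefore within $C\sigma^{1/12}$ of $\tilde X$.

\paragraph{Finding an approximately feasible point}
We use two standard facts. First, feasibility of polynomial inequalities in a fixed number of real variables is decidable in time polynomial in their number, degree and bit length \cite{Ren}. Second, for a bounded convex body, weak linear optimization yields weak separation in polynomial time, and with weak separation the ellipsoid method either finds a point near a bounded convex set or shows that its volume is small \cite[Chs.~3--4]{GLS}.

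The moments of $\mu_e$ range over $K_e=\operatorname{conv}\Psi_e(\Omega_e)$, where $\Psi_e$ has a bounded number of entries. These entries are rational functions of $R_i$, $R_k$, $\delta$, $\cos\delta$ and $(\sin\delta)/\delta$, with denominators at least $1/C$ on $\Omega_e$. Replace the last two functions by Taylor polynomials. The first fact and bisection then maximize any linear function over $K_e$ in time polynomial in the input size and the number of digits.

Enlarge each $K_e$ by a ball of radius $\sigma$, and impose the other constraints with tolerance $\sigma$. Those constraints can be separated by approximate linear algebra, so the resulting convex set has a polynomial-time weak separation oracle. It lies in a ball of radius $C$. If (C1)--(C4) is feasible, it contains a ball of radius $\sigma/C$. The ellipsoid method therefore either proves infeasibility, or finds within $C\sigma$ the moments of a point that is feasible with tolerance $C\sigma$.

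Take $\sigma=(\varepsilon/C)^{12}$ with $C$ large enough. If a certified solution exists in the window, the computed means are within $\varepsilon$ of it and have residual at most $\varepsilon/4$. Evaluate the residual to accuracy $\varepsilon/4$, and return the means if the value is at most $\varepsilon/2$. In every other case, conclusion (i) is correct.
\end{proof}

The last theorem shows that these results cannot be obtained from an ordering of the solutions, and that a bound on the index is needed.

\begin{theorem}[Limits of the Radial Theory]\label{thm:limits}
Fix $\Delta>0$. The following statements hold for ring networks with PV and PQ buses, unit set points, no shunts and $\delta^0=0$.
\begin{enumerate}
\item[(i)] Deciding whether a solution exists is weakly NP-hard, even when every solution has phase spread at most $\Delta$, and hence $\chi\le\Delta/2$.
\item[(ii)] Some solvable instance of this kind has no stable solution and no solution with componentwise largest voltage magnitudes.
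\item[(iii)] Some strictly stable solution with phase spread at most $\Delta$ lies outside the convexity domain of \cite[Thm.~III.3]{DLC}.
\item[(iv)] Some ring has two distinct strictly stable solutions, both with $\chi<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Orient the lines along the ring. Then \eqref{eq:angles} says that the line angles sum to zero. Equation \eqref{eq:p} says that each flow equals one free scalar $J$ plus an offset, and the offsets can be chosen through $p$.

A \emph{cell} $(B,\gamma)$ is a PQ bus with $p=0$ and $q=2B(\gamma^2-\frac14)$, joined to two generator buses by lines of susceptance $B$. If it carries a flow $J$, its two line angles have a common value $\delta$, with $R\sin\delta=J/B$. In terms of $y=R\cos\delta$, equation \eqref{eq:q} becomes
\[
y=\tfrac12\pm\sqrt{\gamma^2-(J/B)^2}.
\]
We call the cell high or low according to the sign. The total angle across it is $2\arctan(J/(By))$.

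\textbf{(i):} We reduce from Subset Sum. Let $g_1,\dots,g_l$ be positive integers with sum $S$, and let the target $t$ be an integer in $[1,S]$. For a small rational $\sigma>0$, put
\[
J_0=\sigma/S^3,\qquad J_1=J_0\big(1+\tfrac83S+\tfrac{16}3t\big).
\]
The ring consists of the cells $(1/g_j,\frac14)$ carrying $J$, a cell $(1,J_0/(100S))$ carrying $J-J_0$, and a line of unit susceptance carrying $J-J_1$. The last cell, which we index by $0$, has a solution exactly when $J=J_0(1+u)$ with $|u|\le1/(100S)$. For such $J$, both signs are available in every cell.

Let $I$ be the set of low cells among $1,\dots,l$. Then $y_j$ equals $\frac14$ for $j\in I$ and $\frac34$ otherwise, up to $O(g_j^2J_0^2)$. The sum of all line angles, divided by $J_0$, is therefore
\[
\tfrac{16}3\Big(\sum_{j\in I}g_j-t\Big)+u\Big(\tfrac83S+\tfrac{16}3\sum_{j\in I}g_j+\frac2{y_0}+1\Big)+O(S^3J_0^2),
\]
with an absolute implied constant. The factor multiplying $u$ lies in $[2S,17S]$. So the middle term is at most $0.17$ in absolute value. At the two ends of the range of $u$, it has opposite signs and absolute value at least $0.02$.

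For $\sigma$ below an absolute constant, the error term is less than $0.01$. By the intermediate value theorem, the sum then vanishes for some $u$ if and only if $\sum_{j\in I}g_j=t$. The phase spread is $O(SJ_0)=O(\sigma)$, which is at most $\Delta$ for small $\sigma$. The bound on $\chi$ is Lemma \ref{lem:index}.

\textbf{(ii):} Take $g_1=g_2=t=1$. Every solution has exactly one of cells $1,2$ low, and both choices occur. The two magnitudes are close to $(\frac14,\frac34)$ or to $(\frac34,\frac14)$, so no solution dominates the others. At the low cell, the diagonal entry of the Hessian in $\log R$ is $2B(2R^2-y)$. This is negative, because $R$ and $y$ are both close to $\frac14$.

\textbf{(iii):} Close one cell with $B=1$ by a line of unit susceptance. Choose a small angle $\delta\ne0$ and any $y>0$, and choose the injections that make this state a solution. The matrix condition in \cite[Thm.~III.3]{DLC} reduces to $y\ge\frac12$. At $y=\frac12$, \eqref{eq:H} reads
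\[
H=\tfrac12(h_1+2Ja)^2+\tfrac12(h_2+2Ja)^2+\cos(2\delta)(h_1+h_2)^2 .
\]
This is positive definite because $J\ne0$. It remains so for $y$ slightly below $\frac12$.

\textbf{(iv):} Use one cell $(2,\frac12)$, for which $q=0$. If its total angle is $\psi\in(0,\pi)$, then $R=\cos(\psi/2)$ and $J=\sin\psi$. Put $J_c=\sin1.7$ and $B=(5+3J_c)/2$. Complete the ring with six lines between generator buses. Two have susceptance $B$ and carry $J+B-1$. Four have susceptance $\beta$ and carry $J-\beta\sin(\ell/4)$, where $\beta$ and $\ell$ are chosen below. The angles sum to zero when
\begin{equation}\label{eq:loop}
\Phi(\psi)+4\arcsin\Big(\frac{\sin\psi}\beta-\sin\frac\ell4\Big)=0,\qquad
\Phi(\psi)=\psi+2\arcsin\frac{\sin\psi+B-1}{B}.
\end{equation}
We have $\Phi'>0$ on $(0,\pi/2)$. On $(\pi/2,\pi)$,
\[
\Phi'=1-2\sqrt{(1+J)/(4+3J_c+J)},
\]
which is negative for $\psi<1.7$ and positive for $\psi>1.7$. Also $\Phi(0)<\pi<\Phi(1.7)<\Phi(\pi/2)=3\pi/2$.

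Choose $\ell$ strictly between $\Phi(1.7)$ and $\min\{\Phi(\pi/2),\Phi(1.73)\}$. Then $\Phi-\ell$ has a root in $(0,\pi/2)$ and a root in $(1.7,1.73)$, both with positive derivative. For large $\beta$, the same is true of the left side of \eqref{eq:loop}. Both roots give solutions with acute line angles.

To check stability, let $h$ be the perturbation of $\psi$, and let $\Sigma$ be the sum of $1/(B_e\cos\delta_e)$ over the six added lines. For fixed $h$, the form \eqref{eq:H} is strictly convex in the other variables, with minimum $(\cos\psi+1/\Sigma)h^2$. The derivative of the left side of \eqref{eq:loop} is $1+\Sigma\cos\psi$, which is positive at both roots. So both solutions are strictly stable.

On a ring, $\min_\varphi\|g-\nabla\varphi\|_w^2=(\sum_eg_e)^2/\sum_ew_e^{-1}$. Let $w_1$ be the weight of each line of the cell. The Cauchy--Schwarz inequality gives
\[
\chi^2\sum_e\frac1{w_e}\le\frac{\psi^2}{8w_1}+\sum_e\frac{\delta_e^2}{12w_e}
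=\frac{\psi^2}{12}\cdot\frac2{w_1}+\sum_{e\text{ added}}\frac{\delta_e^2}{12w_e}.
\]
Since $\psi$ and all $|\delta_e|$ are below $\sqrt3$, we obtain $\chi<1/2$.
\end{proof}

Solvable networks without a stable solution were already found in \cite{ASV}, for fixed voltage magnitudes. Such examples need non-acute line angles, whereas those in (ii) have arbitrarily small ones.

\section{Conclusions}\label{sec:concl}
In lossless meshed networks the high-voltage solution can fail to exist, even at arbitrarily small phase angles. Stability still selects a single solution among those with acute line angles, given winding numbers and circulation index at most $1/6$. Within given voltage and angle limits, an exact convex relaxation finds that solution, up to and including the point of collapse.

Our results do not exclude further stable solutions of larger index. The best threshold lies between $1/6$ and $1/2$, and we have not determined it. The polynomial bound relies on the ellipsoid method, and we have not tested the relaxation numerically. The proofs use the symmetry of the Jacobian, so they do not cover unequal $R/X$ ratios.

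\appendices
\section{Supporting lemmas}

\begin{lemma}\label{lem:index}
The circulation index of a state obeys the following bounds.
\begin{enumerate}
\item[(i)] Suppose that on each $2$-connected block containing a cycle, $\delta$ is the gradient of phases lying in an interval of length $\Delta$. Then $\chi\le\Delta/2$. In particular, $\chi=0$ on trees.
\item[(ii)] Suppose that at each PQ bus $i$, lines to generator buses make up at least a fraction $\lambda>0$ of $\sum_{e\ni i}w_e$. Then $\chi\le\max_e|\delta_e|\sqrt{1/(2\lambda)+1/12}$.
\end{enumerate}
\end{lemma}
For example, with $\lambda=1/4$, line angles up to $6.6^\circ$ give $\chi\le1/6$ on a network of any size.
\begin{proof}
(i) Every cycle lies in one block, so a vector that is a gradient on each block is a gradient. We may thus choose $\varphi$ block by block, and bridges contribute nothing. On any other block, center the phases $\vartheta$ so that $|\vartheta|\le\Delta/2$. Identify each line with $[0,1]$. Extend $\vartheta$ affinely, and extend $f$ as its affine interpolant plus $6m_et(1-t)$. Then $\int f=\bar f+m$ and $\int f'^2=(\nabla f)^2+12m^2$. Integration by parts gives
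\[
\delta(\bar f+m)-\nabla(\vartheta f)=-\int\vartheta f' .
\]
The square of the right side is at most $(\Delta/2)^2\int f'^2$, so $\varphi=\vartheta f$ gives the bound.

(ii) We have $\|\bar f\|_w^2\le\frac12\sum_{i\in\Ld}f_i^2\sum_{e\ni i}w_e\le\|\nabla f\|_w^2/(2\lambda)$. Take $\varphi=0$, and apply the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}\label{lem:cert}
A stable solution with $\chi\le1/6$ is certified, and a certified solution is stable.
\end{lemma}
\begin{proof}
Let $r$ be a circulation, $g$ a gradient and $\alpha$ as in \eqref{eq:Gamma}. Since $\sum_er_eg_e=0$,
\begin{equation}\label{eq:Hsq}
H(a,g)=2\sum_{i\in\Ld}q_ia_i^2+\sum_ew\Big[\frac{(\nabla a)^2}T-T\alpha^2+\frac{(T\alpha+g)^2}T\Big].
\end{equation}

Suppose the solution is stable and $\chi\le1/6$. Given $(a,f,h,r)\in\Test$, put
\[
\Lambda=T\alpha+h-\delta\bar f,\qquad m=\frac{\delta\Lambda}{T+\delta^2-1/3}.
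\]
By Definition \ref{def:index}, there is a $\varphi$ such that $u=\delta(\bar f+m)-\nabla\varphi$ satisfies $3\|u\|_w^2\le\frac1{12}\|\nabla f\|_w^2+\|m\|_w^2$. Take $g=h-\nabla\varphi$, so that $T\alpha+g=(\Lambda-\delta m)+u$. By the Cauchy--Schwarz inequality and the choice of $m$,
\[
\frac{(T\alpha+g)^2}T\le\frac{(\Lambda-\delta m)^2}{T-1/3}+3u^2=\frac{\Lambda^2}{T+\delta^2-1/3}-m^2+3u^2 .
\]
Substituting in \eqref{eq:Hsq} gives $0\le H(a,g)\le\Form_X(a,f,h,r)$.

Now suppose the solution is certified. Given $a\in\F$, let $g$ minimize $H(a,\cdot)$ over gradients. The optimality condition says that $r=w(2\delta\bar a+g/T)$ is a circulation. For this $r$ we have $T\alpha+g=0$, so $H(a,g)=\Form_X(a,0,g,r)\ge0$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $|\delta|<\pi/2$, $w>0$ and $r\in\R$. Let $a,f,y$ be $C^1$ functions on $[0,1]$, and put $U=2\delta a-r/w$. Let $\Gamma$ be given by \eqref{eq:Gamma}, with the values of $a,f$ at $1$ and $0$ as bus values at $i$ and $k$, and with $h=y(1)-y(0)$. Then
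\[
\Gamma\le w\int_0^1\Big[a'^2+\tfrac1{12}f'^2-U^2+\tfrac32(U+y'-\delta f)^2\Big]dt .
\]
\end{lemma}
\begin{proof}
Put $E_1=\int(a'^2-U^2)-(\nabla a)^2/T+T\alpha^2$. We claim that
\begin{equation}\label{eq:E1}
E_1\ge0,\qquad\Big(T\alpha-\int U\Big)^2\le(T-1)E_1 .
\end{equation}
This is clear for $\delta=0$. Otherwise, $\int(a'^2-U^2)$ equals $I(U):=\int(U'^2/(4\delta^2)-U^2)$. With $v=2t-1$, the function
\[
U_*=\alpha\frac{\cos\delta v}{\cos\delta}+\delta\,\nabla a\,\frac{\sin\delta v}{\sin\delta}
\]
has the same end values as $U$ and solves $U_*''=-4\delta^2U_*$. Integration by parts gives $I(U_*)=(\nabla a)^2/T-T\alpha^2$ and $E_1=I(U-U_*)$. Also $\int U_*=T\alpha$.

Since $4\delta^2<\pi^2$, Wirtinger's inequality shows that $I\ge0$ on functions vanishing at both ends. The function $\psi=\cos(\delta v)/\cos\delta-1$ is one of these, and $-\psi''/(4\delta^2)-\psi=1$. So the associated bilinear form satisfies $I(\psi,g)=\int g$ for every such $g$. In particular $I(\psi)=T-1$. The Cauchy--Schwarz inequality for $\psi$ and $U-U_*$ proves \eqref{eq:E1}.

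Next put $m=\int f-\bar f=\int(\frac12-t)f'$. Bessel's inequality gives $\int f'^2\ge(\nabla f)^2+12m^2$. Let $E_2=\frac32\int(U+y'-\delta f)^2$, and write
\[
T\alpha+h-\delta\bar f=\Big(T\alpha-\int U\Big)+\int(U+y'-\delta f)+\delta m .
\]
By \eqref{eq:E1} and the Cauchy--Schwarz inequality, the square of this sum is at most $\big((T-1)+\frac23+\delta^2\big)(E_1+E_2+m^2)$. Substituting in \eqref{eq:Gamma} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:two}
Inequality \eqref{eq:two} holds for any two line states with positive magnitudes and acute angles.
\end{lemma}
\begin{proof}
We bound each term of \eqref{eq:P} by an integral along the line and show that the total integrand is nonpositive. Write $B=B_e$. For $s\in[0,1]$, the voltage phasor along the line in state $\omega$ is
\[
V(s)=(1-s)R_k+sR_ie^{\mathbf j\delta},\qquad \mathbf j=\sqrt{-1}.
\]
Let $R=|V|$ and $G=(\arg V)'$. Let $S$ and $K$ be the same functions for $\tilde\omega$. Put $\zeta=S/R=e^x$ and $c=\cosh x$. The angles are acute, so $R,S\ge\underline R/\sqrt2$. Because both phasors are affine in $s$,
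\begin{equation}\label{eq:cable}
BR^2G=J,\qquad BS^2K=\tilde J,\qquad(RR')'=R'^2+R^2G^2 .
\end{equation}

\paragraph{The three terms of $P_e$}
Change variables by $dt=w\,ds/(BR^2)$. If $\delta\neq0$, then $\delta\,dt=G\,ds$, so $t$ runs over $[0,1]$. If $\delta=0$, the same holds because $\int R^{-2}ds=1/(R_iR_k)$. For $r=\tilde J-J$, we have $(r/w)\,dt=(\zeta^2K-G)\,ds$.

Apply Lemma \ref{lem:int} with $a=A(\zeta)$, $f=F(\zeta)$, and $y$ the phase of the second phasor minus that of the first. With a dot denoting $\zeta\,d/d\zeta$, this gives
\begin{align*}
\Gamma_e(\omega,\tilde\omega)\le B\int_0^1R^2\Big[&\big(\dot A^2+\tfrac1{12}\dot F^2\big)x'^2-\big((2A+1)G-\zeta^2K\big)^2\\
&+\tfrac32\big((2A-F)G-(\zeta^2-1)K\big)^2\Big]ds .
\end{align*}
Next, $Q_{e,i}=BRR'|_{s=1}$ and $Q_{e,k}=-BRR'|_{s=0}$. By \eqref{eq:cable},
\begin{align*}
\sum_jN(\zeta_j)Q_{e,j}&=B\int_0^1\big[R'(NR)'+NR^2G^2\big]ds,\\
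(\tilde J-J)(\tilde\delta-\delta)&=B\int_0^1R^2(\zeta^2K-G)(K-G)\,ds .
\end{align*}
The formulas for $P_e(\tilde\omega,\omega)$ follow by exchanging $R\leftrightarrow S$, $G\leftrightarrow K$ and $\zeta\leftrightarrow1/\zeta$.

The function $\nu=N(\zeta)/\zeta=(16c^2-8c-6)\sinh x$ is odd in $x$. Hence $N(\zeta)R=\nu S$ and $N(1/\zeta)S=-\nu R$, and the terms containing $R'$ and $S'$ combine into
\[
R'(\nu S)'-S'(\nu R)'=-RS\,\dot\nu\,x'^2 .
\]
Using $R^2=RS/\zeta$ and $S^2=RS\zeta$, we obtain
\begin{equation}\label{eq:total}
P_e(\omega,\tilde\omega)+P_e(\tilde\omega,\omega)\le B\int_0^1RS\,\big(\Xi\,x'^2+\Theta\big)\,ds,
\end{equation}
where $\Xi$ depends only on $\zeta$, and $\Theta$ is a quadratic form in $(G,K)$.

\paragraph{The magnitude term}
We have $\dot A=2\zeta^2-c$ and $\dot F=3(\zeta^2-c)$. The contributions of $A$, $F$ and $\nu$ are, in this order,
\begin{align*}
\Xi&=(34c^3-8c^2-24c)+\tfrac34(10c^3-4c^2-6c)-(48c^3-16c^2-38c+8)\\
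&=-\tfrac12(c-1)^2(13c+16).
\end{align*}
Since $c-1\ge x^2/2$, it follows that $\Xi\le-\frac{29}8x^4$.

\paragraph{The phase term}
The part of $\Theta$ that comes from $P_e(\omega,\tilde\omega)$ is
\[
\zeta^{-1}\Big[\tfrac32\big((2A-F)G-(\zeta^2-1)K\big)^2-\big((2A+1)G-\zeta^2K\big)^2+NG^2+(\zeta^2K-G)(K-G)\Big].
\]
It expands to $c_1G^2+c_2GK+c_3K^2$, where
\begin{align*}
8c_1&=-13\zeta^3+22\zeta^2+13\zeta-60+21\zeta^{-1}+38\zeta^{-2}-21\zeta^{-3},\\
2c_2&=5\zeta^3-7\zeta^2+10-5\zeta^{-1}-3\zeta^{-2},\\
2c_3&=\zeta^3-4\zeta+3\zeta^{-1}.
\end{align*}
The coefficients of $G^2$, $GK$ and $K^2$ in $\Theta$ are $c_1(\zeta)+c_3(1/\zeta)$, $c_2(\zeta)+c_2(1/\zeta)$ and $c_3(\zeta)+c_1(1/\zeta)$. Factoring them gives
\[
\Theta=-\frac{(\zeta-1)^4(\zeta+1)}{8\zeta^3}\Big[10(\zeta+1)(G-K)^2+(3\zeta+7)G^2+(7\zeta+3)K^2\Big]\le0 .
\]

Finally, $RS\ge\underline R^2/2$ and $\int_0^1x^4x'^2\,ds\ge(x_i^3-x_k^3)^2/9$. The right side of \eqref{eq:total} is therefore at most $-\frac{29}{144}B\underline R^2(x_i^3-x_k^3)^2$. Since $\frac{29}{144}>\frac15$, this proves \eqref{eq:two}.
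\end{proof}

\end{document}
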